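# EXACT ROBUSTNESS TRADE-OFFS FOR STACKELBERG REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leader in a Stackelberg Markov game can be harmed by follower behavior that costs the follower almost nothing. A recent analysis bounds this harm for one response, an exponential tilt of strength $\alpha$ applied to the entropy-regularized best response. We determine the exact worst-case harm over all games and all $\epsilon$-optimal responses, for every $\epsilon$ and every pair of discount factors $\gamma_L,\gamma_F\in(0,1)$. Its order is $\sqrt\epsilon$, $\sqrt{\epsilon\log(1/\epsilon)}$ or $\epsilon^{\log\gamma_L/\log\gamma_F}$ according as $\gamma_F$ lies above, at or below $\gamma_L^2$. We also find the order in each individual finite game. For almost every leader reward, protection against all these responses costs only the square of the worst-case harm in nominal performance. For the tilt itself, we obtain the optimal horizon dependence and generically improve the nominal loss from $O(\alpha)$ to $O(\alpha^2)$.

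## 1 INTRODUCTION

In bilevel reinforcement learning, a leader chooses its policy in anticipation of a follower that pursues a different objective. Entropy regularization makes the follower's optimal policy unique and smooth, so the leader can be trained with hypergradients (Thoma et al., 2024; Kudo et al., 2026). A real follower solves its problem only approximately. The value of a commitment therefore depends on what nearly optimal followers can do to the leader.

Anonymous (2027) studies this question by tilting the best response against the leader's action values. The main robustness theorem of that paper shows that a tilt of strength $\alpha$ costs the follower $O(\alpha^2)$ and the leader $O(\alpha)$. Training against the tilt then loses $O(\alpha)$ in nominal return. These guarantees concern a single response, which is worst-case only one state at a time. **They leave open how much the leader can lose to an arbitrary near-optimal follower, and what it costs to guard against all such followers.**

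We answer both questions. Our main theorem gives an explicit formula for the largest loss that an $\epsilon$-optimal follower can cause, and finite games approach it arbitrarily closely. The formula has a phase transition at $\gamma_F=\gamma_L^2$, where the quadratic relation between the two players' losses breaks down. We then determine the order of the loss in every fixed game from the spectrum of one matrix. Finally, we show that the nominal cost of full robustness equals the same formula in the worst case, but is at most of the order of its square for almost every leader reward. This last result needs no concavity assumption.

## 2 RELATED WORK

**Robust Stackelberg equilibria.** For matrix games with pure near-best responses and a positive inducibility gap, Gan et al. (2025) bound the loss of equilibrium value linearly in the follower's tolerance. Wu et al. (2025) study a robust leader that designs the follower's reward. Our model is that of Anonymous (2027), whose Theorem 4.3 and Corollary 4.4 are the closest earlier results.

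**KL divergence and value differences.** Entropy-regularized suboptimality equals a discounted KL divergence (Mei et al., 2020). Liu (2026) combines this identity with variance arguments to obtain sharp horizon dependence in sample complexity under a single discount factor. Fedotov et al. (2003) parametrize the exact trade-off between total variation and KL divergence for one pair of distributions. Our Lemma A.2 is the dual form of their result, and its function $\psi$ is the logarithm of the ratio of Specht (1960). Beiglböck & Zona (2025) prove Pinsker inequalities for processes under an undiscounted divergence.

**Robust control and the cost of robustness.** Discounted entropy penalties and exponentially tilted worst cases are classical (Hansen & Sargent, 2008; Smirnova et al., 2019). So is the need for nonstationary policies under several discount factors (Feinberg & Shwartz, 1994). Mannor et al. (2012) consider discounted budgets of deviations. Gotoh et al. (2021) show that distributional robustness has second-order nominal cost in smooth, strictly concave problems. Gancarova & Todd (2011) obtain an average quadratic loss for perturbed linear objectives. We use the idea of deriving generic quadratic growth from Alexandrov's theorem, which appears in Bolte et al. (2011).

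**Relation to the present work.** Propositions 4.1 and 4.2 adapt standard robust-control arguments and the value penalty of Shen et al. (2025), and serve as tools. Our contributions are Theorems 4.3, 4.5 and 4.6. When $\gamma_F\ge\gamma_L$, Theorem 4.3(a) reduces to the static curve of Fedotov et al. When $\gamma_F<\gamma_L$, a different point of that curve must be attained at every time by one game, and we construct a martingale that does so. Theorem 4.6 requires a stability estimate for the worst-case loss that remains uniform as the follower's deviations move arbitrarily far into the future.

## 3 PROBLEM FORMULATION

### 3.1 Two-Player Stackelberg Markov Games

A game has finite state and action sets $\mathcal S,\mathcal A_L,\mathcal A_F$, a kernel $P$, an initial law $\rho_0$, rewards $r_L,r_F$ and discount factors $\gamma_L,\gamma_F\in(0,1)$. Write $H_i=1/(1-\gamma_i)$. Unless stated otherwise, $r_L$ takes values in $[0,1]$. The follower's reward is arbitrary.

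The leader commits to a stationary policy $\pi$. At time $t$, the follower sees the pair $x_t=(s_t,a_t)$ and chooses $b_t$. It therefore faces an MDP with
$$\mu(s,a)=\rho_0(s)\pi(a\mid s),\qquad P_\pi(s',a'\mid x,b)=P(s'\mid x,b)\,\pi(a'\mid s').$$
A *response* is any sequence $q=(q_t)$ of randomized decision rules, which may depend on the whole history. The objectives are
$$J_L(\pi,q)=\mathbb E_q\sum_{t\ge0}\gamma_L^tr_L(x_t,b_t),\qquad J_F^\lambda(\pi,q)=\mathbb E_q\sum_{t\ge0}\gamma_F^t\big(r_F(x_t,b_t)-\lambda\log q_t(b_t)\big),$$
where $\lambda>0$.

### 3.2 Entropy-Regularized Follower Response

Let $V_F$ be the optimal soft value. The nominal response $p=p_\pi$ is
$$p(b\mid x)=\exp\big([r_F(x,b)+\gamma_FP_\pi V_F(x,b)-V_F(x)]/\lambda\big).$$
Let $Q_L(x,b)$ and $V_L(x)$ be the leader's values under $(\pi,p)$. Their difference $B=Q_L-V_L$ is the Benefit of Kudo et al. (2026). We measure the two players' losses by
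$$K(q)=\frac{J_F^\lambda(\pi,p)-J_F^\lambda(\pi,q)}{\lambda},\qquad L(q)=J_L(\pi,p)-J_L(\pi,q).$$
Thus $q$ is $\epsilon$-optimal exactly when $K(q)\le\kappa:=\epsilon/\lambda$.

The *local tilt* is $\tilde q^\alpha\propto p\,e^{-\alpha Q_L}$. If $\max_bQ_L(x,b)-\min_bQ_L(x,b)\le C_L$ for all $x$, Anonymous (2027, Theorem 4.3) proves
$$K(\tilde q^\alpha)\le\tfrac18\alpha^2C_L^2H_F,\qquad L(\tilde q^\alpha)\le\tfrac14\alpha C_L^2H_L.\tag{1}$$
The span $C_L$ can be as large as $H_L$.

### 3.3 Robust Bilevel Objective

The *worst-case loss* of $\pi$ is
$$\Delta_\pi(\kappa)=\sup\{L(q):K(q)\le\kappa\}.$$
Let $\Pi_L$ be a nonempty compact set of stationary policies, and put $J(\pi)=J_L(\pi,p_\pi)$. A *robust leader* $\pi^\kappa$ maximizes $J(\pi)-\Delta_\pi(\kappa)$ over $\Pi_L$. We write $\tilde\pi^\alpha$ for a maximizer of $J_L(\pi,\tilde q^\alpha_\pi)$. The *nominal loss* of a policy is
$$\ell(\pi)=\max_{\pi'\in\Pi_L}J(\pi')-J(\pi).$$

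## 4 PROPOSED APPROACH

A deviation at time $t$ has weight $\gamma_L^t$ for the leader and $\gamma_F^t$ for the follower. The strength of the tilt should follow the ratio of these weights. For $\alpha>0$, set $\alpha_t=\alpha(\gamma_L/\gamma_F)^t$, and let $(W_t)$ be the unique bounded solution of
$$G_t=r_L+\gamma_LP_\pi W_{t+1},\qquad W_t(x)=-\frac1{\alpha_t}\log\sum_bp(b\mid x)e^{-\alpha_tG_t(x,b)}.\tag{2}$$
The *globally pessimistic response* and its value are
$$q_t^\alpha(b\mid x)=p(b\mid x)\,e^{-\alpha_t(G_t(x,b)-W_t(x))},\qquad\Phi_\alpha(\pi)=\mathbb E_\mu W_0.\tag{3}$$
Starting from $W_N=0$, a total of $N$ backward sweeps computes $\Phi_\alpha$ to accuracy $\gamma_L^NH_L$.

### 4.1 Hypergradient under the Globally Pessimistic Response

**Proposition 4.1 (Hypergradient).** *Let $\pi$ have full support and be continuously differentiable in its parameters. Let $\partial_L$ denote differentiation with the response held fixed. Then*
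$$\nabla_L\Phi_\alpha(\pi)=\partial_LJ_L(\pi,q^\alpha)+\frac{\partial_LJ_F^\lambda(\pi,p)-\partial_LJ_F^\lambda(\pi,q^\alpha)}{\lambda\alpha}.$$

All three terms are ordinary policy gradients. Appendix A.2 contains the proof.

### 4.2 Robustness

Define $\Lambda_\pi(\alpha)=\sup_q\{\alpha L(q)-K(q)\}$. This function is convex and nonnegative, and $\Lambda_\pi(0)=0$.

**Proposition 4.2 (Exact global robustness).** *The response $q^\alpha$ attains $\Lambda_\pi(\alpha)=\alpha(J(\pi)-\Phi_\alpha(\pi))$. In particular, it is the worst response among all $q$ with $K(q)\le K(q^\alpha)$. For every $\kappa>0$, a robust leader exists, and*
$$\Delta_\pi(\kappa)=\inf_{\alpha>0}\frac{\kappa+\Lambda_\pi(\alpha)}{\alpha}.\tag{4}$$

The proof is also in Appendix A.2. The robust bilevel problem thus amounts to maximizing $\Phi_\alpha(\pi)-\kappa/\alpha$ jointly over $\pi$ and $\alpha$.

To state the main result, put
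$$u(\tau)=\frac{\tau}{1-e^{-\tau}},\qquad\psi(\tau)=u(\tau)-1-\log u(\tau),\qquad g=\min\{\gamma_L,\gamma_F\}.$$

**Theorem 4.3 (Exact response perturbation).** *Fix $\gamma_L,\gamma_F\in(0,1)$ and $\lambda>0$.*

*(a) For every $\kappa>0$, the supremum of $\Delta_\pi(\kappa)$ over all finite games and leader policies equals*
$$\boxed{\omega(\kappa)=\min_{\alpha>0}\frac{\kappa+\Psi(\alpha)}{\alpha},\qquad\Psi(\alpha)=(1-g)\sum_{t\ge0}g^t\,\psi\!\left(\frac{\alpha(\gamma_L/g)^t}{1-g}\right).}\tag{5}$$

*(b) Replace the condition $r_L\in[0,1]$ by the span condition used in (1). Then the supremum is given by the same minimum, with $\sum_t\gamma_F^t\psi(C_L\alpha_t)$ in place of $\Psi(\alpha)$.*

*(c) If $\gamma_F>\gamma_L^2$, then*
$$\omega(\kappa)\le\sqrt{\frac{g\,\kappa}{2(1-g)(g-\gamma_L^2)}},$$
*and the ratio of the two sides tends to one as $\kappa\to0$. Otherwise, as $\kappa\to0$,*
$$\omega(\kappa)\asymp\sqrt{\kappa\log(1/\kappa)}\quad\text{if }\gamma_F=\gamma_L^2,\qquad\omega(\kappa)\asymp\kappa^{\log\gamma_L/\log\gamma_F}\quad\text{if }\gamma_F<\gamma_L^2.$$

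Appendix A.3 contains the proof. With equal discounts, part (b) gives $\Delta_\pi(\kappa)\le C_L\sqrt{H_L\kappa/2}$. Hence *every* response satisfying the first inequality in (1) satisfies the second. With unequal discounts this implication can fail badly. For $\gamma_L=0.99$ and $\gamma_F=0.9$, the exponent of $\kappa$ is about $0.095$ instead of $1/2$.

The same method sharpens (1) for the local tilt itself.

**Corollary 4.4 (Optimal horizon dependence).** *For every $\alpha>0$,*
$$K(\tilde q^\alpha)\le\tfrac12\alpha^2H_L\max\{H_L,H_F\},\qquad L(\tilde q^\alpha)\le\tfrac12\alpha H_L^2,\qquad\ell(\tilde\pi^\alpha)\le\tfrac12\alpha H_L^2.$$

For a common horizon $H$ and $C_L=H$, this replaces $H^3$ by $H^2$ in both bounds of (1). The proof is in Appendix A.4, and Section 5.1 shows that neither horizon dependence can be reduced.

The games approaching (5) can be large, so we next consider a fixed game and a fixed $\pi$. Let $X$ be the set of pairs reachable under $(\pi,p)$, and let $M$ be the nominal transition matrix on $X$. Call $x\in X$ *sensitive* if $B(x,\cdot)\not\equiv0$. Let $X_+\subseteq X$ consist of the pairs from which a sensitive pair can be reached in zero or more steps. Let $M_+$ be the restriction of $M$ to $X_+$ and $\varrho$ its spectral radius. Finally, let $k+1$ be the largest size of a Jordan block of $M_+$ whose eigenvalue has modulus $\varrho$.

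**Theorem 4.5 (Worst-case loss in every game).** *If $X_+$ is empty, then $\Delta_\pi\equiv0$. Otherwise, as $\kappa\to0$,*
$$\Delta_\pi(\kappa)\asymp\begin{cases}\sqrt\kappa,&\gamma_F>\varrho\gamma_L^2,\\ \sqrt\kappa\,\log^{(k+1)/2}(1/\kappa),&\gamma_F=\varrho\gamma_L^2,\\ \kappa^\nu\log^{k(1-\nu)}(1/\kappa),&\gamma_F<\varrho\gamma_L^2,\end{cases}\qquad\nu=\frac{\log(\varrho\gamma_L)}{\log(\varrho\gamma_F)}.\tag{6}$$
*In all cases there is a constant $C$ such that every stationary response satisfies $L(q)\le C\sqrt{K(q)}$.*

Appendix A.5 contains the proof. If $M$ is irreducible and some pair is sensitive, then $\varrho=1$ and $k=0$, so $\Delta_\pi\asymp\omega$. In the last two regimes of (6), any stationary response model captures a vanishing fraction of the worst-case loss.

Our last result concerns the optimized leader.

**Theorem 4.6 (Nominal optimality loss).**

*(a) Every robust leader satisfies $\ell(\pi^\kappa)\le\omega(\kappa)$. The supremum of $\ell(\pi^\kappa)$ over games and policy classes equals $\omega(\kappa)$.*

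*(b) Fix $\Pi_L$ and all data of the game except $r_L$. For Lebesgue-almost every $r_L$, and any choice of maximizers,*
$$\boxed{\ell(\pi^\kappa)=O\big(\omega(\kappa)^2\big)\quad(\kappa\to0),\qquad\ell(\tilde\pi^\alpha)=O(\alpha^2)\quad(\alpha\to0).}$$

*(c) For every pair of discount factors, there are a game and a policy class in which both orders in (b) are attained on a nonempty open set of leader rewards.*

Parts (a) and (b) are proved in Appendix A.6, and part (c) in Section 5.2. When $\gamma_F>\gamma_L^2$, protection against all $\epsilon$-optimal followers therefore generically costs $O(\epsilon)$.

**Scope of the guarantees.** Theorem 4.3(a,b), Corollary 4.4 and Theorem 4.6(a) are nonasymptotic and independent of the numbers of states and actions. The constants in Theorems 4.5 and 4.6(b) depend on the game. As in Anonymous (2027), follower suboptimality is measured from the initial distribution. Requiring it after every history would bound each one-step divergence by $\kappa$ and rule out the two slower regimes.

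## 5 ANALYTICAL EXAMPLES

### 5.1 Sharpness of the Horizon Dependence

Take one leader action and $r_F=0$, so that $p$ is uniform. The game starts at a decision state, where the follower chooses a bit. The leader earns that bit in the current step and in every later step until a reset. After each step, a reset to the decision state occurs with probability $1-\gamma_L$.

At the decision state, the two action values differ by $G=1/(1-\gamma_L^2)\ge H_L/2$. Elsewhere they agree. The $\gamma_F$-discounted number of decisions is
$$1+(1-\gamma_L)\gamma_FH_F=(1-\gamma_L\gamma_F)H_F\ge\max\{1,H_F/H_L\}.$$
As $\alpha\to0$, each decision contributes $(1+o(1))\alpha G^2/4$ to $L$ and $(1+o(1))\alpha^2G^2/8$ to $K$, before discounting. The first two bounds of Corollary 4.4 are therefore asymptotically attained within a factor of $16$.

### 5.2 Sharpness of the Quadratic Nominal Loss

Take one state, three leader actions, two follower actions and $r_F=0$. Let $\Pi_L$ be a closed disc in the interior of the simplex. Let the rows of $r_L$ be close to $(0,1)$, $(1,1)$ and $(0,0)$. Write $\bar r_a$ for the mean of row $a$ and $\sigma_a$ for its span. Then $J(\pi)=H_L\langle\pi,\bar r\rangle$. Maximizing each stage separately in Lemma A.1 gives
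$$\Lambda_\pi(\alpha)=\sum_a\pi(a)F(\sigma_a\alpha),\qquad F(\alpha)=\sum_t\gamma_F^t\log\cosh(\alpha_t/2).$$
Convexity gives $F(\sigma_a\alpha)\le(\sigma_a/\sigma_1)F(\sigma_1\alpha)$, so $\Lambda_\pi(\alpha)\asymp F(\sigma_1\alpha)$ uniformly on the disc. By (4) and Theorem 4.5, $\Delta_\pi\asymp\omega$ uniformly as well.

Fix a robust leader $\pi^\kappa$. For small $\kappa$, some $\alpha$ satisfies $K(q^\alpha)=\kappa$ at this policy. Otherwise $K(q^1)<\kappa$ by Appendix A.2, and $\Delta_{\pi^\kappa}(\kappa)\ge\Lambda_{\pi^\kappa}(1)$ would be bounded away from zero. This $\alpha$ attains the infimum in (4), so $\pi^\kappa$ maximizes
$$\Phi_\alpha(\pi)=\langle\pi,H_L\bar r-y\rangle,\qquad y_a=F(\sigma_a\alpha)/\alpha.$$
At $\pi^\kappa$ we have $\Lambda(\alpha)\le\alpha L(q^\alpha)\le\Lambda(2\alpha)\le4\Lambda(\alpha)$, the last step because $\cosh2z\le\cosh^4z$. Since $L(q^\alpha)=\Delta_{\pi^\kappa}(\kappa)$, it follows that $y_1\asymp\omega(\kappa)$.

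The projections of $\bar r\approx(\frac12,1,0)$ and $y/y_1\approx(1,0,0)$ onto the plane of the disc are nonzero and nearly orthogonal. Subtracting $y$ therefore rotates the maximizer through an angle $\phi\asymp y_1$. Hence $\ell(\pi^\kappa)\asymp1-\cos\phi\asymp\omega(\kappa)^2$.

The objective of $\tilde\pi^\alpha$ has the same linear form, with $y_a=\frac12H_L\sigma_a\tanh(\alpha\sigma_a/2)$. Thus $\ell(\tilde\pi^\alpha)\asymp\alpha^2$, which proves Theorem 4.6(c).

## 6 CONCLUSION

We found the exact relation between follower suboptimality and worst-case leader loss in entropy-regularized Stackelberg Markov games. The square-root law holds in all games precisely when $\gamma_F>\gamma_L^2$. A less patient follower can do more harm by postponing its deviations. In every regime, the nominal cost of full robustness is generically at most quadratic in the worst-case harm.

**Limitations.** We treat finite games with known models and stationary leaders. The leader's problem remains nonconcave, and we give no convergence or sample-complexity guarantee for it. The extremal games use unrestricted follower rewards, so an additional bound on $r_F/\lambda$ could lower (5).

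## REFERENCES

Anonymous. Pessimistic follower responses for robust Stackelberg reinforcement learning. Submitted to *ICLR*, 2027.

M. Beiglböck and M. Zona. Pinsker's inequality for adapted total variation. arXiv:2506.22106, 2025.

J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36(1), 2011.

J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

A. Fedotov, P. Harremoës, and F. Topsøe. Refinements of Pinsker's inequality. *IEEE Transactions on Information Theory*, 49(6), 2003.

E. A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1), 1994.

J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. *Mathematical Programming*, 2025.

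M. Gancarova and M. Todd. A robust robust optimization result. arXiv:1104.5656, 2011.

J. Gotoh, M. J. Kim, and A. E. B. Lim. Calibration of distributionally robust empirical optimization models. *Operations Research*, 69(5), 2021.

L. P. Hansen and T. J. Sargent. *Robustness*. Princeton University Press, 2008.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

M. Kudo, T. Tanabe, A. Wachi, and Y. Akimoto. Sample-efficient hypergradient estimation for decentralized bi-level reinforcement learning. In *ICAPS*, 2026.

A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.

S. Mannor, O. Mebel, and H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. In *ICML*, 2012.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

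H. Shen, Z. Yang, and T. Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. *Journal of Machine Learning Research*, 26(114), 2025.

E. Smirnova, E. Dohmatob, and J. Mary. Distributionally robust reinforcement learning. Preprint, 2019.

W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74, 1960.

V. Thoma, B. Pásztor, A. Krause, G. Ramponi, and Y. Hu. Contextual bilevel reinforcement learning for incentive alignment. In *NeurIPS*, 2024.

S. Wu, H. Ma, J. Fu, and S. Han. Robust reward design for Markov decision processes. *Journal of Artificial Intelligence Research*, 84, 2025.

## A PROOFS AND TECHNICAL DERIVATIONS

### A.1 Definitions and Basic Identities

For a response $q$, let $K_t=\mathbb E_q\,\mathrm{KL}(q_t\|p(\cdot\mid x_t))$. These numbers are uniformly bounded, since $p$ has full support. Let $D_t$ be the KL divergence between the laws of $(x_0,b_0,\dots,x_t,b_t)$ under $q$ and under $p$. The chain rule gives $D_t=K_0+\dots+K_t$. Hence
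$$\sum_t\gamma^tK_t=(1-\gamma)\sum_t\gamma^tD_t\qquad(0<\gamma<1).\tag{7}$$

**Lemma A.1 (Optimality gaps; cf. Mei et al., 2020; Kakade & Langford, 2002).** *Every response satisfies*
$$K(q)=\sum_t\gamma_F^tK_t,\qquad L(q)=\mathbb E_q\sum_t\gamma_L^t\big\langle p(\cdot\mid x_t)-q_t,\,B(x_t,\cdot)\big\rangle.$$

*Proof.* Substitute $r_F=\lambda\log p+V_F-\gamma_FP_\pi V_F$ and $r_L=B+V_L-\gamma_LP_\pi V_L$ into the objectives. The value terms telescope, and $\langle p,B\rangle=0$ at every $x$. ∎

Put $v(\tau)=u(\tau)-\tau=u(\tau)e^{-\tau}$. On $(0,\infty)$, the function $u$ increases strictly from $1$, and $v$ decreases strictly from $1$ to $0$.

**Lemma A.2 (Static trade-off; cf. Fedotov et al., 2003).** *Let $\tau>0$, $Z\in[0,1]$ and $Y=d\mathbb Q/d\mathbb P$. Then*
$$\tau(\mathbb E_{\mathbb P}Z-\mathbb E_{\mathbb Q}Z)-\mathrm{KL}(\mathbb Q\|\mathbb P)\le\psi(\tau).$$
*Equality holds if $Z\in\{0,1\}$ and $Y=u-\tau Z$. In that case, the difference of means and the divergence are, respectively,*
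$$d(\tau)=\frac{(u-1)(1-v)}{\tau},\qquad I(\tau)=\log u-v(u-1).$$

*Proof.* Since $\mathbb E_{\mathbb P}Y=1$, the left side equals
$$\mathbb E_{\mathbb P}\big[\tau Z(1-Y)-Y\log Y+(1+\log u)(Y-1)\big].$$
The integrand is affine in $Z$. It equals $\varphi_u(Y)$ at $Z=0$ and $\varphi_v(Y)$ at $Z=1$, where $\varphi_c(y)=-y\log y+(1+\log c)(y-1)$. The concave function $\varphi_c$ has maximum $c-1-\log c$, attained at $y=c$. Both maxima equal $\psi(\tau)$, because $u-v=\tau=\log u-\log v$.

In the equality case, $\mathbb P(Z=1)=(u-1)/\tau$ and $\mathbb Q(Z=1)=v\,\mathbb P(Z=1)$. This gives $d$, and then $I=\tau d-\psi$. ∎

The lemma expresses $\psi$ as a maximum of affine functions, so $\psi$ is convex. Pinsker's inequality gives $\psi\le\tau d-2d^2\le\tau^2/8$. The explicit formulas show that $\psi\sim\tau^2/8$ at zero, $\psi\asymp\min\{\tau,\tau^2\}$ on $(0,\infty)$, and $I(\tau)\to\infty$ as $\tau\to\infty$. Also $0\le I(\tau)\le\tau$.

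### A.2 Proofs of Propositions 4.1 and 4.2

**Global optimality.** The map defined by (2) is a $\gamma_L$-contraction on bounded sequences, and it preserves the range $[0,H_L]$. It therefore has a unique bounded fixed point, with $W_t,G_t\in[0,H_L]$. As a uniform limit of iterates, each $W_t$ is continuous in $(\pi,\alpha)$.

By (2) and (3),
$$r_L=W_t-\gamma_LP_\pi W_{t+1}-\alpha_t^{-1}\log(q_t^\alpha/p).$$
Multiply by $\gamma_L^t$, sum along any response $q$, and add $K(q)/\alpha$. Since $\gamma_L^t/\alpha_t=\gamma_F^t/\alpha$, we obtain
$$J_L(\pi,q)+\frac{K(q)}\alpha=\Phi_\alpha(\pi)+\frac1\alpha\,\mathbb E_q\sum_t\gamma_F^t\,\mathrm{KL}(q_t\|q_t^\alpha).\tag{8}$$
Thus $q^\alpha$ attains $\Lambda_\pi(\alpha)=\alpha(J-\Phi_\alpha)$.

**Duality.** The inequality $\le$ in (4) follows from the definition of $\Lambda_\pi$. The map $\alpha\mapsto K(q^\alpha)$ is continuous by dominated convergence. It tends to zero with $\alpha$, because $K(q^\alpha)\le\alpha L(q^\alpha)\le\alpha H_L$.

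If $K(q^\alpha)=\kappa$ for some $\alpha$, then $(\kappa+\Lambda_\pi(\alpha))/\alpha=L(q^\alpha)\le\Delta_\pi(\kappa)$. Otherwise $K(q^\alpha)<\kappa$ for all $\alpha$. The quotient is then at most $\kappa/\alpha+\Delta_\pi(\kappa)$, and we let $\alpha\to\infty$. This proves (4).

**Existence.** The robust objective is $\sup_\alpha\{\Phi_\alpha(\pi)-\kappa/\alpha\}$. Here $\Phi_\alpha\in[0,H_L]$ is nonincreasing in $\alpha$ by (8). For large $A$, restricting to $\alpha\in[1/A,A]$ changes the supremum by at most $\kappa/A$. The robust objective is therefore a uniform limit of continuous functions, and it attains its maximum on $\Pi_L$.

**Hypergradient.** By (8),
$$\lambda\alpha\Phi_\alpha=\max_qJ_F^\lambda-\max_q\,(J_F^\lambda-\lambda\alpha J_L).$$
Both maxima may be taken over Markov responses, which form a compact set in the product topology. The objectives and their parameter gradients are jointly continuous, since their $t$-th terms are locally $O((t+1)\max\{\gamma_L,\gamma_F\}^t)$. Under these conditions, Danskin's theorem (Danskin, 1967) states that the maximum is differentiable whenever all maximizers have the same partial gradient, and that this is its gradient.

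By Lemma A.1 and (8), the maximizers agree with $p$ and $q^\alpha$, respectively, at every $(t,x)$ of positive probability. Because $\pi$ has full support, the set of such $(t,x)$ does not depend on the parameters. Decisions outside that set affect neither objective. The formula follows. ∎

### A.3 Proof of Theorem 4.3: Exact Response Perturbation

**Upper bound in (a).** Put $\tau_t=\alpha(\gamma_L/g)^t/(1-g)$ and $Z_t=r_L(x_t,b_t)$. Since $g\le\gamma_F$, identity (7) gives $K(q)\ge(1-g)\sum_tg^tD_t$. By Lemma A.2,
$$\alpha L(q)-K(q)\le(1-g)\sum_tg^t\big[\tau_t(\mathbb E_pZ_t-\mathbb E_qZ_t)-D_t\big]\le\Psi(\alpha).$$
Thus $\Delta_\pi(\kappa)\le(\kappa+\Psi(\alpha))/\alpha$ for every $\alpha$.

**Lower bound in (a).** Define
$$\bar K(\alpha)=(1-g)\sum_tg^tI(\tau_t),\qquad\bar L(\alpha)=\sum_t\gamma_L^td(\tau_t).$$
Then $\alpha\bar L-\bar K=\Psi$. The $t$-th term of $\bar K$ is at most $\alpha\gamma_L^t$, so $\bar K$ is continuous and vanishes at zero. It is unbounded because $I$ is. Choose $\alpha$ with $\bar K(\alpha)=\kappa$, so that $\bar L=(\kappa+\Psi(\alpha))/\alpha$. It suffices to find games and responses with $K\le\bar K$ and $L$ arbitrarily close to $\bar L$. This will also show that the minimum in (5) is attained.

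First suppose $\gamma_F<\gamma_L$, so that $\tau_t$ increases strictly. Fix $N$. The game has one leader action and follower actions $\{0,1\}$. For $t\le N$, the state records $t$ and the previous follower action, if there is one, and the leader earns $b_t$. After time $N$, the game stays in one of two absorbing states and the leader earns $b_N$ forever.

Set $Y_{-1}=1$. For $0\le t\le N$, define
$$Y_t=u(\tau_t)-\tau_tb_t,\qquad p(1\mid x_t)=\frac{u(\tau_t)-Y_{t-1}}{\tau_t},\qquad q(b_t\mid x_t)=p(b_t\mid x_t)\frac{Y_t}{Y_{t-1}}.$$
Strict monotonicity of $u$ and $v$ gives $v(\tau_t)<Y_{t-1}<u(\tau_t)$, so $0<p(1\mid x_t)<1$. Moreover $\mathbb E_p[Y_t\mid x_t]=Y_{t-1}$, so $q(\cdot\mid x_t)$ is a probability distribution. At the absorbing states let $p=q$ be uniform. Take $r_F=\lambda\log p$. Then $V_F=0$ solves the soft Bellman equation, so $p$ is the nominal response.

Write $t\wedge N=\min\{t,N\}$. The likelihood ratio of the history through time $t$ telescopes to $Y_{t\wedge N}$, while $Z_t=b_{t\wedge N}$. The equality case of Lemma A.2 therefore applies at every time:
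$$\mathbb E_pZ_t-\mathbb E_qZ_t=d(\tau_{t\wedge N}),\qquad D_t=I(\tau_{t\wedge N}).$$
Since $D_t$ is nondecreasing and $N$ is arbitrary, $I(\tau_t)$ is nondecreasing in $t$. Thus (7) gives $K(q)\le\bar K$. Finally, $L(q)\to\bar L$ as $N\to\infty$.

If $\gamma_F\ge\gamma_L$, then $\tau_t$ is constant. The same game with $N=0$ has $K(q)=I(\tau_0)=\bar K$ and $L(q)=H_Ld(\tau_0)=\bar L$.

**Part (b).** Now put $\tau_t=C_L\alpha_t$. Apply Lemma A.2 at each history, with $Z=(Q_L-\min_bQ_L)/C_L$. Lemma A.1 then gives $\alpha L-K\le\sum_t\gamma_F^t\psi(\tau_t)$.

For the converse, choose $\alpha$ with $\sum_t\gamma_F^tI(\tau_t)=\kappa$, which is possible as before. Let the state be a clock $t\le N$, followed by an absorbing state with zero leader reward. At time $t\le N$, set
$$r_L=C_Lb,\qquad p(1)=\frac{u(\tau_t)-1}{\tau_t},\qquad q(b)=p(b)\big(u(\tau_t)-\tau_tb\big).$$
Let $p=q$ be uniform afterwards, and take $r_F=\lambda\log p$. The span is at most $C_L$, and $K(q)\le\kappa$. As $N\to\infty$,
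$$L(q)=C_L\sum_{t\le N}\gamma_L^td(\tau_t)\longrightarrow\frac1\alpha\Big(\kappa+\sum_t\gamma_F^t\psi(\tau_t)\Big).$$

**Part (c).** Suppose $\gamma_F>\gamma_L^2$, and put $\Gamma=g/((1-g)(g-\gamma_L^2))$. The bound $\psi\le\tau^2/8$ gives $\Psi(\alpha)\le\Gamma\alpha^2/8$, and hence $\omega(\kappa)\le\sqrt{\Gamma\kappa/2}$. Dominated convergence gives $\Psi(\alpha)\sim\Gamma\alpha^2/8$ at zero. Since $\Psi(\alpha)/\alpha$ is positive and nondecreasing, the minimizer in (5) tends to zero with $\kappa$. This proves the asymptotic equality.

For the other cases, and for later use, let $0<\alpha\le1$ and define
$$\beta=\gamma_L^2/\gamma_F,\qquad T=\sup\{t:\alpha_t\le1\},\qquad w_t=\gamma_F^t\min\{\alpha_t,\alpha_t^2\}.$$
If $\gamma_L\le\gamma_F$, then $T=\infty$ and $\beta<1$. Otherwise $\alpha\asymp(\gamma_F/\gamma_L)^T$. In both cases,
$$w_t=\alpha^2\beta^t\quad(t\le T),\qquad w_t\le(\gamma_L/\gamma_F)\,\gamma_L^{t-T}w_T\quad(t>T).\tag{9}$$
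For $\gamma_F\le\gamma_L^2$, we get $\Psi(\alpha)\asymp\sum_tw_t\asymp\alpha^2\sum_{t\le T}\beta^t$. The next lemma, with $m_t=1$, completes the proof. ∎

**Lemma A.3 (Inversion).** *Let $\varrho\in[0,1]$, $k\ge0$ and $m_0>0$. Suppose that $m_t\asymp(t+1)^k\varrho^t$ if $\varrho>0$, and that $m_t\ge0$ is eventually zero if $\varrho=0$. Let $f$ be convex on $[0,\infty)$, with $f(0)=0$ and*
$$f(\alpha)\asymp\alpha^2\sum_{t\le T}\beta^tm_t\qquad(0<\alpha\le1).$$
*Then $\inf_{\alpha>0}(\kappa+f(\alpha))/\alpha$ has the order displayed in (6).*

*Proof.* For small $\kappa$, choose $a$ with $f(a)=\kappa$. Since $f(\alpha)/\alpha$ is nondecreasing, the infimum lies between $\kappa/a$ and $2\kappa/a$. Evaluate $T$ at $a$.

If $\varrho\beta<1$, then $\kappa\asymp a^2$, so $\kappa/a\asymp\sqrt\kappa$. If $\varrho\beta=1$, then $\kappa\asymp a^2T^{k+1}$, so $\kappa/a\asymp\sqrt\kappa\,T^{(k+1)/2}$. If $\varrho\beta>1$, then
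$$\kappa\asymp T^k(\varrho\gamma_F)^T,\qquad\kappa/a\asymp T^k(\varrho\gamma_L)^T\asymp\kappa^\nu T^{k(1-\nu)}.$$
In the last two cases $T\asymp\log(1/\kappa)$. ∎

### A.4 Proof of Corollary 4.4

At every $x$, Jensen's inequality gives
$$\mathrm{KL}(\tilde q^\alpha\|p)+\alpha\langle\tilde q^\alpha,B\rangle=-\log\mathbb E_pe^{-\alpha B}\le0.$$
Hence $K':=\sum_t\gamma_L^tK_t\le\alpha L$, and in particular $L\ge0$. Pinsker's inequality, Jensen's inequality and (7) give
$$L\le\sum_t\gamma_L^t\sqrt{D_t/2}\le H_L\sqrt{K'/2}.$$
Together these yield $L\le\alpha H_L^2/2$ and $K'\le\alpha^2H_L^2/2$. The argument applies from every initial pair.

If $\gamma_F\le\gamma_L$, then $K\le K'$. Otherwise, let $A$ be the transition matrix under $\tilde q^\alpha$, and use
$$(\mathrm{Id}-\gamma_FA)^{-1}=\big[\mathrm{Id}+(\gamma_F-\gamma_L)A(\mathrm{Id}-\gamma_FA)^{-1}\big](\mathrm{Id}-\gamma_LA)^{-1}.$$
The bracket has sup-norm at most $1+(\gamma_F-\gamma_L)H_F=H_F/H_L$. Applying the identity to the vector of one-step divergences gives $K\le\alpha^2H_LH_F/2$.

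Finally, for a nominal maximizer $\pi^0$,
$$J(\tilde\pi^\alpha)\ge J_L(\tilde\pi^\alpha,\tilde q^\alpha_{\tilde\pi^\alpha})\ge J_L(\pi^0,\tilde q^\alpha_{\pi^0})\ge J(\pi^0)-\alpha H_L^2/2.\qquad∎$$

### A.5 Proof of Theorem 4.5: Worst-Case Loss in Every Game

From here on, $c$ and $C$ denote positive constants that may depend on the game and on the fixed reference policy, but not on $\alpha$, $\kappa$ or $t$.

Since $p$ has full support, no response can leave $X$ or enter $X_+$ from $X\setminus X_+$. If $X_+$ is empty, Lemma A.1 gives $L\equiv0$. Assume that it is nonempty, and put $m_t=\Pr_p(x_t\in X_+)$. This sequence is nonincreasing, and $m_0>0$.

Clearly $m_t\le\mathbf 1^\top M_+^t\mathbf 1$. Each $x\in X_+$ has positive probability at some time $j$, so $m_t\ge m_{t+j}\ge c(M_+^t\mathbf 1)(x)$. Thus $m_t$ is comparable to the entrywise $\ell_1$ norm of $M_+^t$. By the Jordan form, $m_t\asymp(t+1)^k\varrho^t$ when $\varrho>0$, and $m_t$ is eventually zero when $\varrho=0$.

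**Lemma A.4.** *For $0<\alpha\le1$, we have $\Lambda_\pi(\alpha)\asymp\alpha^2\sum_{t\le T}\beta^tm_t$.*

*Proof.* Let $q=q^\alpha$, and let $\mu_t$ be the law of $x_t$ under $q$. By Lemma A.1,
$$\Lambda_\pi(\alpha)=\sum_t\mathbb E_{\mu_t}f_t,\qquad f_t=\alpha\gamma_L^t\langle p-q_t,B\rangle-\gamma_F^t\,\mathrm{KL}(q_t\|p).$$
On the closed set $X\setminus X_+$, the choice $W_t=V_L$ solves (2), so $q_t=p$ there. Everywhere, (3) gives $|\log(q_t/p)|\le H_L\alpha_t$. Hence $\|q_t-p\|_1\le C\min\{1,\alpha_t\}$. Since $\mathrm{KL}(q_t\|p)\le C\|q_t-p\|_1^2$, we have on $X$
$$\alpha\gamma_L^t\|q_t-p\|_1+\gamma_F^t\,\mathrm{KL}(q_t\|p)\le Cw_t\mathbf 1_{X_+}.\tag{10}$$

If $\gamma_L\le\gamma_F$, this gives $\Lambda_\pi(\alpha)\le C\alpha^2$, which is the required upper bound. If $\gamma_L>\gamma_F$, then $\sum_{t\le T}\alpha_t\le C$, so the likelihood ratios of histories through time $T$ are bounded. Therefore
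$$\mu_t\le C\mu M^t\quad(t\le T),\qquad\mu_t(X_+)\le Cm_T\quad(t\ge T).\tag{11}$$
The upper bound follows from (9), (10) and (11).

For the lower bound, let $n=|X|$. Put $T'=T$ if $\gamma_L>\gamma_F$, and $T'=0$ otherwise. Use the response proportional to $pe^{-\alpha_tB}$ for $t\le T'+n$, and $p$ afterwards. Since $\sum_{t\le T'+n}\alpha_t\le C$, the law of $x_t$ is at least $c\mu M^t$ throughout this period.

Stage $t\le T'+n$ contributes $\gamma_F^t\log\mathbb E_pe^{-\alpha_tB}$ to $\alpha L-K$. This is nonnegative. At sensitive pairs it is at least $c\gamma_F^t\alpha_t^2=c\alpha^2\beta^t$, because $\alpha_t\le C$. By the definition of $X_+$,
$$\sum_{j=0}^n\Pr_p(x_{t+j}\text{ is sensitive})\ge cm_t.$$
Summing gives $\Lambda_\pi(\alpha)\ge c\alpha^2\sum_{t\le T'}\beta^tm_t$. When $\gamma_L\le\gamma_F$, the full series converges and is comparable to its first term. ∎

Equation (6) now follows from (4) and Lemmas A.3 and A.4.

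Finally, let $q$ be stationary. For each $x\in X$, fix a time $j$ with $\Pr_p(x_j=x)>0$. Since $D_j\le\gamma_F^{-j}K(q)$, Pinsker's inequality shows that the laws of $(x_j,b_j)$ under $q$ and $p$ differ by at most $C\sqrt{K(q)}$. Hence $\|q(\cdot\mid x)-p(\cdot\mid x)\|_1\le C\sqrt{K(q)}$. Lemma A.1 gives $L(q)\le C\sqrt{K(q)}$. ∎

### A.6 Proof of Theorem 4.6: Nominal Optimality Loss

**Part (a).** Fix a nominal maximizer $\pi^0$. Optimality of $\pi^\kappa$ gives
$$\ell(\pi^\kappa)\le\Delta_{\pi^0}(\kappa)-\Delta_{\pi^\kappa}(\kappa)\le\omega(\kappa).\tag{12}$$
Conversely, take a game from Appendix A.3 with nominal value $J$ and worst-case loss $\Delta$ close to $\omega(\kappa)$. Add a leader action that, at the initial state, secures a constant reward $\bar r$ forever. Elsewhere it duplicates the original action. Let $\Pi_L$ consist of the two pure initial choices. If $H_L\bar r$ is slightly larger than $J-\Delta$, the robust leader takes the new action. Its nominal loss is then arbitrarily close to $\Delta$.

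**Part (b).** The objects $X,X_+,M,\varrho,m_t,p,B$ now refer to $\pi^0$. Let $\mathcal S^0$ be the set of states reachable under $\pi^0$. For another policy $\pi$, put
$$\delta=\max_{s\in\mathcal S^0}\|\pi(\cdot\mid s)-\pi^0(\cdot\mid s)\|_1,\qquad\eta=\max_{s\in\mathcal S^0}\sum_{a:\,\pi^0(a\mid s)=0}\pi(a\mid s).$$
The constants below may depend on $\Pi_L$, but not on $\pi$.

**Lemma A.5 (Generic growth).** *For almost every $r_L$, there is a constant $C$ such that $\delta^2+\eta\le C\ell(\pi)$ for all $\pi\in\Pi_L$.*

*Proof.* Let $z_\pi(s,a,b)=\sum_t\gamma_L^t\Pr_{\pi,p_\pi}(s_t=s,a_t=a,b_t=b)$. This vector does not depend on $r_L$. The optimal nominal value $h(r)=\max_{\pi\in\Pi_L}\langle r,z_\pi\rangle$ is convex, Lipschitz and nondecreasing in each coordinate.

Alexandrov's theorem states that a finite convex function on a Euclidean space has a second-order Taylor expansion almost everywhere (Evans & Gariepy, 1992). At such a point $r$ we have $\nabla h(r)=z^0:=z_{\pi^0}$, and for some $A>0$,
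$$h(r+y)\le h(r)+\langle z^0,y\rangle+A\|y\|^2.$$
This holds for small $y$, and the Lipschitz property extends it to all $y$ after enlarging $A$. Combine it with $\langle r+y,z_\pi\rangle\le h(r+y)$ and take $y=(z_\pi-z^0)/(2A)$. This gives $\|z_\pi-z^0\|^2\le4A\ell(\pi)$.

Writing marginals by omitting arguments, we have
$$z^0(s)\,|\pi(a\mid s)-\pi^0(a\mid s)|\le|z_\pi(s,a)-z^0(s,a)|+\pi(a\mid s)\,|z_\pi(s)-z^0(s)|.\tag{13}$$
Since $z^0(s)>0$ on $\mathcal S^0$, it follows that $\delta^2\le C\ell(\pi)$.

Next fix a coordinate $i=(s,a,b)$ with unit vector $\mathbf e_i$. Consider the Borel set of points $r$ at which $\partial_ih(r)=0$ but $h(r+\xi\mathbf e_i)>h(r)$ for all $\xi>0$. A nondecreasing convex function is constant to the left of any point where its derivative vanishes. This set therefore meets each line parallel to $\mathbf e_i$ at most once, and it is null by Fubini's theorem.

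Outside these null sets, $z_i^0=0$ implies $h(r+\xi\mathbf e_i)=h(r)$ for some $\xi>0$, and hence $\xi z_\pi(i)\le\ell(\pi)$. When $\pi^0(a\mid s)=0$, the right side of (13) is thus at most $C\ell+C\delta\sqrt\ell\le C\ell$. This bounds $\eta$. ∎

We also need a regularity fact. The Bellman equations have invertible Jacobians of the form $\mathrm{Id}-\gamma A$ with $A$ stochastic. By the implicit function theorem, $p_\pi$ and $B_\pi$ are smooth up to the boundary of the compact convex set of all stationary policies. The *hybrid policy* that equals $\pi^0$ on $\mathcal S^0$ and $\pi$ elsewhere is within distance $\delta$ of $\pi$. On $X$, it has the same responses and values as $\pi^0$. Consequently,
$$|p_\pi-p|+|B_\pi-B|\le C\delta\quad\text{on }X.\tag{14}$$

**Lemma A.6 (Stability of the worst case).** *Assume $X_+\ne\emptyset$. Let $0<\alpha\le1$ and $n\ge1+\log(1/\alpha)$. There are constants $c,C$, independent of $n$, such that $\delta n\le c$ implies*
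$$\Lambda_\pi(\alpha)\ge(1-C\chi)\Lambda_{\pi^0}(\alpha),\qquad\chi=\begin{cases}\delta,&\varrho\beta<1,\\ \delta+\eta n,&\varrho\beta\ge1,\ \varrho=1,\\ \delta n,&\varrho\beta\ge1,\ \varrho<1.\end{cases}$$

*Proof.* **Step 1: transferring the response.** Let $q,\mu_t,f_t$ be as in Lemma A.4 for $\pi^0$. By (14), there is $\zeta=1-C\delta\in(0,1]$ with $p_\pi\ge\zeta p$ on $X$. Define
$$q_t'=\zeta q_t+(p_\pi-\zeta p).$$
This is a probability distribution, and $\|q_t'-q_t\|_1\le C\delta$. We have $p_\pi-q_t'=\zeta(p-q_t)$. The log-sum inequality gives $\mathrm{KL}(q_t'\|p_\pi)\le\zeta\,\mathrm{KL}(q_t\|p)$.

Against $\pi$, play $q_t'$ until the first exit from $X$, and $p_\pi$ from then on. Let $\mu_t'$ be the law of $x_t$ restricted to the event that no exit has occurred. Lemma A.1 gives
$$\Lambda_\pi(\alpha)\ge\sum_t\sum_{x\in X}\mu_t'(x)f_t'(x),\qquad f_t'=\zeta\big[\alpha\gamma_L^t\langle p-q_t,B_\pi\rangle-\gamma_F^t\,\mathrm{KL}(q_t\|p)\big].$$
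By (10) and (14), $|f_t'|\le Cw_t\mathbf 1_{X_+}$ and $|f_t'-f_t|\le C\delta w_t\mathbf 1_{X_+}$. With $e_t=\sum_{x\in X_+}|\mu_t'(x)-\mu_t(x)|$, we obtain
$$\Lambda_{\pi^0}(\alpha)-\Lambda_\pi(\alpha)\le C\sum_tw_t\big(e_t+\delta\mu_t(X_+)\big).\tag{15}$$

**Step 2: removing the tail.** Write $\mu_{t+1}=\mu_tA_t$ and $\mu_{t+1}'=\mu_t'A_t'$. The matrix $A_t$ is stochastic, while $A_t'$ has row sums in $[1-\eta,1]$. Both vanish wherever $M$ does, and their entries differ by at most $C\delta$. Since $X_+$ can be entered only from itself,
$$e_0\le C\delta,\qquad e_{t+1}\le e_t+C\delta\mu_t(X_+).$$
If $\gamma_L\le\gamma_F$, the right side of (15) is at most $C\delta\alpha^2\sum_t(t+1)\beta^t$, and Lemma A.4 finishes the proof.

Assume $\gamma_L>\gamma_F$, so that $T+1\le Cn$. By (11), $e_t\le e_T+C\delta(t-T)m_T$ for $t>T$. Using (9), we reduce (15) to
$$\Lambda_{\pi^0}(\alpha)-\Lambda_\pi(\alpha)\le C\alpha^2\sum_{t\le T}\beta^t(e_t+\delta m_t).\tag{16}$$

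**Step 3: the first and third cases.** For $t\le T$, we have $A_t\ge e^{-H_L}M$. Every entry of $A_t'$ is therefore within a factor $1\pm C\delta$ of the corresponding entry of $A_t$. The same holds for $\mu_0'$ and $\mu_0$. Since $\delta(T+1)$ is small,
$$|\mu_t'-\mu_t|\le C(t+1)\delta\,\mu_t\qquad(t\le T).\tag{17}$$
By (11), $e_t\le C(t+1)\delta m_t$. Insert this into (16) and compare with Lemma A.4. If $\varrho\beta<1$, the series $\sum_t(t+1)\beta^tm_t$ converges, which gives the first case. The bound $t+1\le Cn$ gives the third.

**Step 4: the second case.** Now $m_t\ge c$, so it suffices to prove $e_t\le C(\delta+t\eta)$ for $t\le T$. Use the telescoping identity
$$\mu_t'-\mu_t=(\mu_0'-\mu_0)A_0\cdots A_{t-1}+\sum_{j<t}\mu_j'(A_j'-A_j)A_{j+1}\cdots A_{t-1}.$$
The first term has $\ell_1$ norm at most $C\delta$. By (11) and (17), $\mu_j'\le C\mu M^j$. Its mass on the transient pairs of $M$ is therefore at most $C\vartheta^j$ for a fixed $\vartheta<1$. These pairs contribute at most $C\delta\vartheta^j$ to the $j$-th summand.

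For a recurrent pair $x$, the row $(A_j'-A_j)(x,\cdot)$ is supported on one cyclic class of $M$. It has norm at most $C\delta$ and total mass in $[-\eta,0]$. It is thus the sum of a zero-sum vector on that class, of norm at most $C\delta$, and a vector of norm at most $\eta$.

Choose $N$, a multiple of all periods, such that $M^N$ is positive on $\mathcal C\times\mathcal C$ for every cyclic class $\mathcal C$. A product of $N$ consecutive matrices $A_i$ with $i\le T$ preserves each such class and dominates $e^{-NH_L}M^N$. Its rows indexed by $\mathcal C$ therefore share a common component of fixed positive mass. Hence it contracts zero-sum vectors on $\mathcal C$ by a fixed factor below one.

After increasing $\vartheta<1$ if necessary, the $j$-th summand has norm at most $C(\delta\vartheta^j+\delta\vartheta^{t-j}+\eta)$. Summing over $j$ gives $e_t\le C(\delta+t\eta)$. ∎

**The robust leader.** Fix a reward for which Lemma A.5 holds. If $X_+$ is empty, (12) gives $\ell(\pi^\kappa)=0$. Otherwise put $\pi=\pi^\kappa$, $\ell=\ell(\pi)$ and $n=1+\log(H_L/\kappa)$. By (12) and Lemma A.5, $\delta\le C\sqrt{\omega(\kappa)}$. Theorem 4.3(c) then gives $\delta n\to0$, and hence $\chi\to0$.

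We claim that, for small $\kappa$ and all $\alpha>0$,
$$\frac{\kappa+\Lambda_\pi(\alpha)}\alpha\ge(1-C\chi)\Delta_{\pi^0}(\kappa).$$
For $\kappa/H_L\le\alpha\le1$, this follows from Lemma A.6 and (4). For smaller $\alpha$, the left side exceeds $H_L\ge\Delta_{\pi^0}(\kappa)$. For $\alpha>1$, convexity bounds it below by $\Lambda_\pi(1)\ge\Lambda_{\pi^0}(1)/2>0$, whereas $\Delta_{\pi^0}(\kappa)\to0$. This proves the claim. By (4) and (12),
$$\ell\le C\chi\,\Delta_{\pi^0}(\kappa).$$

In the third case of Lemma A.6, we have $\gamma_F<\gamma_L^2$ and $\nu>\log\gamma_L/\log\gamma_F$, where $\nu=1/2$ if $\varrho\beta=1$. Theorems 4.3 and 4.5 then give $n\Delta_{\pi^0}(\kappa)\le C\omega(\kappa)$. In the other two cases we use $\Delta_{\pi^0}\le\omega$. In all three, Lemma A.5 yields
$$\ell\le C(\delta+\eta n)\,\omega(\kappa)\le C\sqrt\ell\,\omega(\kappa)+C\ell\,n\,\omega(\kappa).$$
Since $n\,\omega(\kappa)\to0$, the last term can be absorbed into the left side. Thus $\ell\le C\omega(\kappa)^2$.

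**The local tilt.** The function $E(\pi,\alpha)=J(\pi)-J_L(\pi,\tilde q_\pi^\alpha)$ is smooth and vanishes at $\alpha=0$. For $\alpha\le1$, it is therefore $C\alpha$-Lipschitz in $\pi$. Its value at $\pi^0$ equals its value at the hybrid policy formed with $\tilde\pi^\alpha$. Optimality of $\tilde\pi^\alpha$ and Lemma A.5 now give
$$\ell(\tilde\pi^\alpha)\le E(\pi^0,\alpha)-E(\tilde\pi^\alpha,\alpha)\le C\alpha\delta\le C\alpha\sqrt{\ell(\tilde\pi^\alpha)}.$$
Hence $\ell(\tilde\pi^\alpha)\le C\alpha^2$. ∎
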